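\documentclass[a4paper,12pt]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{enumerate,amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\bA}{\mathcal{A}}
\newcommand{\bB}{\mathcal{B}}
\newcommand{\bC}{\mathcal{C}}
\newcommand{\bD}{\mathcal{D}}
\newcommand{\bF}{\mathcal{F}}
\newcommand{\bG}{\mathcal{G}}
\newcommand{\bH}{\mathcal{H}}
\newcommand{\bK}{\mathcal{K}}
\newcommand{\bP}{\mathcal{P}}
\newcommand{\bT}{\mathcal{T}}
\newcommand{\bX}{\mathcal{X}}
\newcommand{\sstart}{\mathsf{start}}
\newcommand{\smid}{\mathsf{mid}}
\newcommand{\shub}{\mathsf{hub}}
\newcommand{\sfin}{\mathsf{fin}}
\newcommand{\sback}{\mathsf{back}}
\newcommand{\sside}{\mathsf{side}}

\begin{document}

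\title{Q-cores and Majority Polymorphisms:\\ an Exponential Lower Bound for Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two finite templates are equivalent if they have the same quantified constraint satisfaction problem (QCSP), and a Q-core is a minimal equivalent substructure. Madelaine and Martin introduced Q-cores and showed that, on some classes of graphs, they reveal majority polymorphisms that the original template lacks. We study how far this can be taken.

Our main result is a family of digraphs with at most $n$ vertices that are equivalent to a template with a majority polymorphism, but to none with fewer than $2^{\Omega(n)}$ elements. So no choice of small representatives, Q-cores included, can always reveal a majority polymorphism. The digraphs are disconnected. For disconnected templates we show that size $2n^n$ suffices whenever an equivalent majority template exists, and for arbitrary templates that $n^{n^2}$ does. For undirected graphs, with loops allowed, there is no loss: such a graph is equivalent to a majority template if and only if its Q-core is one, and we list the Q-cores that arise.
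\end{abstract}

\section{Introduction}

A \emph{positive Horn} (pH) sentence is built from relational atoms using $\exists$, $\forall$ and $\wedge$; we do not allow equality. For a finite structure $\bA$, called the \emph{template}, QCSP$(\bA)$ asks whether a given pH-sentence holds in $\bA$. Two templates are \emph{equivalent} if they satisfy the same pH-sentences. A standard reason for tractability is a \emph{majority polymorphism}, that is, a homomorphism $m:\bA^3\to\bA$ with
\[m(x,x,y)=m(x,y,x)=m(y,x,x)=x.\]
It places QCSP$(\bA)$ in P~\cite{BBCJK,Chen}. We call a structure that has one a \emph{majority template}. Plainly it is enough for $\bA$ to be equivalent to a majority template, and one would like to know where to look for that template.

For the CSP one looks at the core, and for the QCSP with disjunction at the $U$-$X$-core. Each is a retract of every template in its class, so it inherits a majority polymorphism from any of them. For the QCSP, Madelaine and Martin~\cite{MM} proposed the \emph{Q-core}, a minimal equivalent substructure, which need not be induced. Their evidence for its usefulness concerns partially reflexive forests and irreflexive pseudoforests. On these classes either the Q-core has a majority polymorphism or the QCSP is NP-hard, and for forests this is false of the templates themselves. In a sequel~\cite{Wavy} they found a partially reflexive cycle, $\bC_{0111}$, whose QCSP is tractable although it is a Q-core without a majority polymorphism. They inferred that no equivalent template has one.

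This raises two questions. If $\bA$ is equivalent to a majority template, must a Q-core of $\bA$ be one? If not, how large may the smallest equivalent majority template be? We know of no earlier counterexample for the first question, and of no bound for the second. The lower bounds of~\cite{MM,CMM} concern a different quantity, the least $r$ for which $\bA^r$ maps onto a given structure. Our answers are collected in Table~\ref{tab:results}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
templates with at most $n$ elements & size needed & \\
\hline
graphs, loops allowed & at most $n$ (the Q-core) & Theorem~\ref{thm:graphs}\\
disconnected digraphs & at least $2^{\Omega(n)}$ & Theorem~\ref{thm:main}\\
disconnected structures & at most $2n^n$ & Theorem~\ref{thm:upper}\\
all structures & at most $n^{n^2}$ & Theorem~\ref{thm:upper}\\
\hline
\end{tabular}
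\caption{Worst-case size of a smallest equivalent majority template, among the templates that have one.}
\label{tab:results}
\end{table}

The main result is the second line. It applies to every equivalent template, whether or not it is a substructure. The failure of Q-cores therefore cannot be repaired by a better definition: a representative that always reveals majority must sometimes be exponentially larger than the template it represents. By the third line, the bound is optimal for disconnected templates up to a logarithmic factor in the exponent. For near-unanimity polymorphisms of any fixed arity, the same digraphs give the lower bound $2^{\Omega(\sqrt{n/\log n})}$. The first line shows that the inference made in~\cite{Wavy} is valid for every graph, so directed edges are needed for the lower bound.

The closest result in spirit that we know concerns promise CSPs. Kazda, Mayr and Zhuk~\cite{KMZ} showed that a tractable structure sandwiched between two small structures may have to be large. Their examples are affine, and the unbounded gap uses relations of growing arity. By Theorem~\ref{thm:upper}, the gap in our problem is bounded in terms of the domain size alone.

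Section~\ref{sec:general} fixes notation and proves the upper bounds. Section~\ref{sec:graphs} treats graphs. Section~\ref{sec:digraphs}, which does not depend on Section~\ref{sec:graphs}, proves the lower bounds.

\section{The case of arbitrary structures}
\label{sec:general}

Structures are relational, and finite unless we say otherwise. The domain of $\bA$ is $A$, and $+$ denotes disjoint union. A structure is \emph{disconnected} if it is a disjoint union of two non-empty structures. We write $(\bA,\mathbf a)\to(\bB,\mathbf b)$ if some homomorphism from $\bA$ to $\bB$ takes the tuple $\mathbf a$ to $\mathbf b$. Recall that pH-sentences are preserved by direct powers and by surjective homomorphisms~\cite{CMM}.

Let $|A|\geq2$. We write $\bF_k(\bA)$ for the power $\bA^{A^k}$, and $\boldsymbol\pi=(\pi_1,\dots,\pi_k)$ for the $k$ projections $A^k\to A$, which are distinct elements of it. The \emph{canonical sentence} $\psi_{\bA,k}$ of~\cite{CMM,MM} is the conjunction of the atomic facts of $\bF_k(\bA)$, with $\boldsymbol\pi$ quantified universally and then the other elements existentially. Thus
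\[\bB\models\psi_{\bA,k}\quad\text{iff}\quad(\bF_k(\bA),\boldsymbol\pi)\to(\bB,\mathbf b)\text{ for every }\mathbf b\in B^k,\]
and in particular $\bA\models\psi_{\bA,k}$. The first part of the next lemma is from~\cite{CMM}. The second is noted in the conclusion of~\cite{MM}, following~\cite{CiE}.

\begin{lemma}[\textbf{equivalence}]\label{lem:equiv}
\leavevmode
\begin{enumerate}[(i)]
\item Structures that agree on $\forall^*\exists^*$ pH-sentences are equivalent.
\item Disconnected structures that agree on $\forall\exists^*$ pH-sentences are equivalent.
\end{enumerate}
\end{lemma}
\begin{proof}
A one-element structure is equivalent to the two-element structure whose relations are correspondingly full or empty, so assume $|A|,|B|\geq2$. If $\bB\models\psi_{\bA,|B|}$, then $\bB$ is a surjective image of a power of $\bA$, and satisfies every pH-sentence true in $\bA$. By symmetry we get (i). If $\bA$ is disconnected, the $\pi_i$ lie in different components of $\bF_k(\bA)$, because any two of them can be mapped to different components of $\bA$. So $\psi_{\bA,k}$ splits into a conjunction of $\forall\exists^*$ sentences, which gives (ii).
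\end{proof}

For $k\geq2$, a $(k+1)$-ary polymorphism $f$ of $\bB$ is a \emph{near-unanimity} (NU) polymorphism if it returns $x$ whenever at least $k$ of its arguments equal $x$. Majority is the case $k=2$. If two structures have $(k+1)$-ary NU polymorphisms, so does their disjoint union. Indeed, select the part that holds more of the arguments (the first part in a tie), replace the other arguments by the first argument in that part, and apply its polymorphism.

Following~\cite{BK}, call $S\subseteq B$ \emph{absorbing} for $f$ if $f$ takes a value in $S$ whenever at least $k$ of its arguments lie in $S$. Intersections of absorbing sets are absorbing. We need two further standard facts.

\begin{lemma}[\textbf{Helly property}]\label{lem:helly}
Let $f$ be a $(k+1)$-ary NU polymorphism of $\bB$.
\begin{enumerate}[(i)]
\item If $R\subseteq B^2$ is preserved by $f$ and its second projection is $B$, then $\{z:(b,z)\in R\}$ is absorbing for each $b\in B$.
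\item If any $k$ or fewer members of a family of absorbing sets have a common element, then so does the whole family.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply $f$ to $k$ pairs of $R$ that begin with $b$ and one arbitrary pair of $R$. For (ii), use induction on the size of the family. If it has distinct members $S_0,\dots,S_k$, choose $x_i$ in all members other than $S_i$. Then $f(x_0,\dots,x_k)$ lies in all members.
\end{proof}

\begin{definition}
For $|A|\geq2$, let $\bH_k(\bA)$ be a smallest retract of $\bF_k(\bA)$ that contains $\boldsymbol\pi$.
\end{definition}

This is the core of $\bF_k(\bA)$ with $\boldsymbol\pi$ named by constants. Hence each endomorphism of $\bH_k(\bA)$ that fixes $\boldsymbol\pi$ is an automorphism.

\begin{lemma}[\textbf{polymorphism transfer}]\label{lem:transfer}
If $\bA$ is equivalent to a template $\bB$ with an NU polymorphism, then $\bH_k(\bA)$ has an NU polymorphism of the same arity, for every $k\geq1$.
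\end{lemma}
\begin{proof}
We may assume $|B|\geq2$. Since $\bB\models\psi_{\bA,k}$ and $\bA\models\psi_{\bB,k}$, there are homomorphisms in both directions between $\bF_k(\bA)$ and $\bF_k(\bB)$ that respect the projections. So there are such homomorphisms $e:\bH_k(\bA)\to\bF_k(\bB)$ and $r:\bF_k(\bB)\to\bH_k(\bA)$. As $r\circ e$ is an automorphism, we may take it to be the identity. The power $\bF_k(\bB)$ inherits the polymorphism $f$ of $\bB$, and $r(f(e(x_0),e(x_1),\dots))$ is as required.
\end{proof}

The next proof uses the theorem of Baker and Pixley~\cite{BP}: a relation preserved by a $(k+1)$-ary NU operation contains every tuple whose projections onto at most $k$ coordinates all lie in the corresponding projections of the relation. Limiting the number of universal variables by a polymorphism is the idea of Chen's collapsibility~\cite{Chen}.

\begin{theorem}[\textbf{upper bound}]\label{thm:upper}
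Let $\bA$ have $n\geq2$ elements and be equivalent to some template with a $(k+1)$-ary NU polymorphism. Then $\bH_k(\bA)$ is such a template, and it has at most $n^{n^k}$ elements. If $\bA$ is disconnected, then $\bH_1(\bA)+\bH_1(\bA)$ is also such a template, and it has at most $2n^n$ elements.
\end{theorem}
\begin{proof}
The sizes are clear, and Lemma~\ref{lem:transfer} provides the polymorphisms. Every $\bH_j(\bA)$ is a surjective image of a power of $\bA$, so it satisfies the pH-sentences true in $\bA$.

Let $\bB$ be the given template and suppose that $\bH_k(\bA)\models\forall\mathbf x\exists\mathbf y\,\varphi$. Choose at most $k$ of the variables $\mathbf x$, and values for them in $B$. There is a solution of $\varphi$ in $\bH_k(\bA)$ that sends the chosen variables to distinct projections. As $\bB\models\psi_{\bA,k}$, we may compose it with a homomorphism to $\bB$ that sends these projections to the chosen values. So the relation defined in $\bB$ by $\exists\mathbf y\,\varphi$ has full projections onto any $k$ or fewer coordinates, and by the Baker--Pixley theorem it is full. Lemma~\ref{lem:equiv}(i) now shows that $\bH_k(\bA)$ is equivalent to $\bB$.

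A $\forall\exists^*$ sentence holds in $\bH_1(\bA)+\bH_1(\bA)$ iff it holds in $\bH_1(\bA)$. In that case it holds in $\bA$, because $(\bH_1(\bA),\pi_1)\to(\bA,a)$ for every $a$. The last claim follows by Lemma~\ref{lem:equiv}(ii).
\end{proof}

\section{The case of graphs}
\label{sec:graphs}

A \emph{digraph} has one binary relation, and a \emph{graph} is a symmetric digraph. Loops are allowed, and a looped vertex is not isolated. As in~\cite{MM}, $\bK_1$ is a loopless vertex, $\bK_1^*$ a looped vertex and $\bK_2$ a loopless edge. For a binary word $\alpha$, the path $\bP_\alpha$ has one vertex per letter, with loops at the letters $1$.

Let $N_\ell(v)$ be the set of ends of walks of length exactly $\ell$ from $v$. In a majority graph without isolated vertices these sets are absorbing, by Lemma~\ref{lem:helly}(i). The first lemma below is a simple case of the loop lemma of~\cite{BK}. The second adapts the usual extension argument for absolute retracts (see~\cite{BFH}).

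\begin{lemma}[\textbf{loops}]\label{lem:loop}
Let $I$ be an absorbing set in a graph $\bG$ with majority polymorphism $m$. If $I$ contains an edge of a non-bipartite component of $\bG$, then $I$ contains a looped vertex. In particular, $\bG$ is bipartite or has a loop.
\end{lemma}
\begin{proof}
Let $yy'$ be the edge, and let $w_0,\dots,w_{2j}$ be a walk of even length from $y$ to $y'$ in $\bG$. Put $a_i=y$ for even $i$ and $a_i=y'$ for odd $i$. The vertices $m(w_i,a_i,a_{i+1})$ form a walk of even length from $y$ to $y'$ inside $I$. So $I$ contains an odd closed walk.

Suppose that the shortest one has length $\ell\geq3$. Join two vertices of $I$ when $I$ contains a walk of length $\ell-2$ between them, and discard the isolated vertices. The resulting graph is loopless, has the polymorphism $m$, and contains a triangle, formed by three consecutive vertices of the closed walk. Extend the triangle to a maximal clique. The neighbourhoods of its vertices meet pairwise, so by Lemma~\ref{lem:helly} they have a common element. This enlarges the clique, a contradiction.
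\end{proof}

Say that a partial map $h$ from a graph $\bX$ to $\bG$ \emph{preserves walks} if $v\in N_\ell(u)$ implies $h(v)\in N_\ell(h(u))$, for all $\ell$ and all $u,v$ in its domain, including $u=v$.

\begin{lemma}[\textbf{extension}]\label{lem:ext}
Let $\bG$ be a majority graph without isolated vertices. A partial map $h$ from $\bX$ to $\bG$ that preserves walks extends to a homomorphism on the components that meet its domain.
\end{lemma}
\begin{proof}
It suffices to add one vertex $x$ of these components to the domain, still preserving walks. Consider the sets $N_\ell(h(u))$, where $u$ is in the domain and $x\in N_\ell(u)$. They meet pairwise, so their intersection $I$ is non-empty and absorbing. If there is no odd closed walk at $x$, map $x$ to any element of $I$.

Otherwise let $j$ be the least length of such a walk, and take $y\in I$. Whenever $x\in N_\ell(u)$ we also have $x\in N_{\ell+j}(u)$, so $y$ lies in both $N_\ell(h(u))$ and $N_{\ell+j}(h(u))$. Hence the component of $y$ is not bipartite. Moreover, $N_j(y)$ meets each of the sets that define $I$, and so it meets $I$. Apply Lemma~\ref{lem:loop} to the supergraph of $\bG$ whose edges are the pairs joined by a walk of length $j$. We obtain a vertex of $I$ on a closed walk of length $j$, and we map $x$ to it.
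\end{proof}

Let $\lambda(\bG)$ be the largest distance from a vertex to its nearest loop. Let $d(\bG)$ be the least $\ell\geq1$ such that $N_\ell(v)=G$ for all $v$. Either may be infinite. Note that $N_\ell(v)=G$ for all $v$ and all $\ell\geq d(\bG)$.

\begin{lemma}[\textbf{invariants}]\label{lem:inv}
A majority graph $\bG$ without isolated vertices satisfies $d(\bG)\geq2\lambda(\bG)$. Two such graphs are equivalent if they have the same $\lambda$ and $d$, and both or neither have a loop.
\end{lemma}
\begin{proof}
A vertex $v$ lies on a closed walk of length $2j+1$ iff it is within distance $j$ of a loop; for the forward direction apply Lemma~\ref{lem:loop} to $N_j(v)$. If $d$ is finite, every vertex lies on a closed walk of length $2\lfloor d/2\rfloor+1$, so $2\lambda\leq d$.

Take a $\forall^*\exists^*$ sentence, and let $\bX$ be the graph on its variables whose edges are its atoms. By Lemmas~\ref{lem:loop} and~\ref{lem:ext}, it holds in $\bG$ iff the following three conditions do:
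\begin{itemize}
\item each walk between distinct universal variables has length at least $d$;
\item each odd closed walk at a universal variable has length at least $2\lambda+1$;
\item $\bG$ has a loop, or the components without universal variables are bipartite.
\end{itemize}
Now apply Lemma~\ref{lem:equiv}(i).
\end{proof}

\begin{theorem}[\textbf{Q-cores of graphs}]\label{thm:graphs}
Suppose that a graph $\bH$ is equivalent to a majority template. Then the Q-core of $\bH$ is unique up to isomorphism and has a majority polymorphism. It is one of
\[\bK_1,\quad \bK_2,\quad \bK_1+\bK_2,\quad \bK_1+\bK_1^*,\quad \bK_1^*+\bK_2,\quad \bP_{10^\lambda},\quad \bK_1^*+\bP_{10^\lambda},\quad \bP_{0^\lambda1^b0^\lambda},\]
where $\lambda\geq0$ and $b\geq2$.
\end{theorem}
\begin{proof}
The listed graphs have majority polymorphisms. This is clear for $\bK_1$ and $\bK_2$, it holds for every tree whose looped vertices induce a subtree~\cite{Forests}, and it passes to disjoint unions.

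The \emph{symmetric part} of a digraph keeps the edges whose reverses are present. If a digraph is equivalent to $\bH$, so is its symmetric part, as one sees by replacing each atom $E(x,y)$ with $E(x,y)\wedge E(y,x)$. Polymorphisms pass to the symmetric part, so $\bH$ is equivalent to a majority graph $\bB$.

We first find a listed graph $\bP$ equivalent to $\bB$. If $\bB$ has an isolated vertex, it falsifies every sentence in which a universal variable occurs in an atom. Since $\bB$ is bipartite or has a loop, it is then equivalent to $\bK_1$, $\bK_1+\bK_2$ or $\bK_1+\bK_1^*$. Otherwise, with $\lambda=\lambda(\bB)$ and $d=d(\bB)$, Lemma~\ref{lem:inv} allows the following choice.
\[
\begin{array}{l|l}
\bB&\bP\\\hline
\text{no loop}&\bK_2\\
\text{a loop, and }\lambda=\infty&\bK_1^*+\bK_2\\
\lambda<\infty,\ d=\infty&\bK_1^*+\bP_{10^\lambda}\\
d=1,\text{ or }d=2\lambda<\infty&\bP_{10^\lambda}\\
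\max(1,2\lambda)<d<\infty&\bP_{0^\lambda1^{d-2\lambda+1}0^\lambda}
\end{array}
\]

We claim that every graph $\bG$ equivalent to $\bP$ contains a copy of $\bP$. This proves the theorem: the symmetric part of a Q-core of $\bH$ contains such a copy, and by minimality the Q-core equals it.

There are pH-sentences expressing that a graph has an edge, has a loop, has no isolated vertex, has $\lambda\leq j$, or has $d\leq\ell$. So $\bG$ and $\bP$ agree on all of these. This settles the claim when there is an isolated vertex, and in the first two rows. In the third and fourth rows, a shortest path to a loop from a vertex at distance $\lambda$ gives $\bP_{10^\lambda}$. In the third row, $d=\infty$ forces $\bG$ to be disconnected, and another component supplies a second loop.

In the last row, number the vertices of $\bP$ as $0,\dots,d$. Any two vertices of $\bP$ are the images of $0$ and $d$ under some endomorphism: use $\lambda$ steps to reach the looped segment, $d-2\lambda$ steps within it, and $\lambda$ steps to leave it, waiting at loops as needed. This is a pH-sentence, so it holds in $\bG$. Choose $u,v\in G$ with no walk of length $d-1$ between them, and a homomorphism $h:\bP\to\bG$ with $h(0)=u$ and $h(d)=v$. No walk from $u$ to $v$ of length less than $d$ visits a loop, since it could be padded to length $d-1$.

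Suppose that $h(i)=h(j)$ with $i<j$. Cutting out the part from $i$ to $j$ shortens the walk, so what remains visits no loop. Hence $i<\lambda$ and $j>d-\lambda$. Consider the walk that follows $h$ from $0$ to $\lambda$, back to $i$, and from $j$ to $d$. Consider also the walk that follows $h$ from $0$ to $i$, from $j$ back to $d-\lambda$, and on to $d$. Both visit loops, and their lengths add up to $4\lambda$. One of them has length at most $2\lambda<d$, a contradiction. So $h$ is injective.
\end{proof}

\begin{example}
The $4$-cycle $\bC_{0011}$, with loops on two adjacent vertices, has a majority polymorphism~\cite{Wavy}. It has $\lambda=1$ and $d=3$, so its Q-core is the spanning path $\bP_{0110}$. (It is counted as a Q-core in~\cite{Wavy}. No vertex can be removed from it, but one edge can.)
\end{example}

\section{The case of digraphs}
\label{sec:digraphs}

Fix $s\geq1$. We shall build a digraph with $O(s)$ vertices in which a sentence
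\[\forall x\exists z\,\bigl(\alpha_{0t}(x,z)\wedge\alpha_{1t'}(x,z)\bigr),\qquad t,t'\in\{0,1\}^s,\]
holds exactly when $t\neq t'$. Here $\alpha_u$ asks for a walk that encodes the word $u$. A small digraph can do this by guessing a position at which $t$ and $t'$ differ. In a majority template, the Helly property also provides a certificate that $t=t'$ made of just three elements, and this forces exponential size.

Most of the work lies in making the small digraph equivalent to a majority template at all. We therefore build a large majority digraph $\bC$ first, and obtain the small one from homomorphic images of $\bC$. The definition of $\bC$ follows the known construction of duals for regular families of paths (compare~\cite{ETT}). Encoding symbols by paths with a zigzag is also a standard device (see~\cite{BDJN}).

\subsection{A large majority digraph}

A \emph{step} from $y$ to $y'$ has sign $+$ if it uses an edge $(y,y')$, and sign $-$ if it uses an edge $(y',y)$. In this section a \emph{walk} is a sequence of steps of either sign, and it spells a word over $\{+,-\}$. The \emph{height} of such a word is its number of signs $+$ minus its number of signs $-$. We use three \emph{blocks}:
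\[\zeta_0={+}{+}{-}{+}{+}{+}{+},\qquad \zeta_1={+}{+}{+}{-}{+}{+}{+},\qquad \zeta_2={+}{+}{+}{+}{-}{+}{+}.\]
Each has height $5$, and its non-empty proper prefixes have heights from $1$ to $4$. The only descent of $\zeta_a$ goes from height $a+2$ to height $a+1$.

Consider the following non-deterministic automaton, whose state set $Q$ does not depend on $s$. Each transition carries a sign, and two transitions also output a letter.
\begin{itemize}
\item There are transitions $\sstart\xrightarrow{-}\smid\xrightarrow{-}\shub$.
\item For $a\in\{0,1\}$, a cycle from $\shub$ through six new states spells $\zeta_a$. Its last transition outputs $a$.
\item A path from $\shub$ through six new states to a state $\sfin$ spells $\zeta_2$.
\item There are transitions $\sfin\xrightarrow{-}\sback$, $\sback\xrightarrow{-}\sback$, $\sback\xrightarrow{+}\sside$ and $\sside\xrightarrow{-}\sback$.
\end{itemize}
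The states $\sfin$, $\sback$ and $\sside$ are \emph{late}. All states other than $\sback$ and $\sside$ are \emph{early}, so $\sfin$ is both. The early states read a word, and the late states carry it back along the walk on which it was read.

A \emph{fact} is a pair $(q,u)\in Q\times\{0,1\}^*$. It is early or late according to $q$. A transition from $q$ to $q'$ takes $(q,u)$ to $(q',ua)$ if it outputs $a$, and to $(q',u)$ otherwise. For a set $Y$ of facts, $Y^+$ and $Y^-$ are the sets obtained from its members by one transition of the indicated sign.

Let $(\bX,x)$ be a pointed digraph, possibly infinite, and let $\varepsilon$ be the empty word. The sets $\Phi(y)$ of \emph{facts at} the vertices $y$ are the least sets such that $(\sstart,\varepsilon)\in\Phi(x)$ and
\[\Phi(y)^+\subseteq\Phi(y')\quad\text{and}\quad\Phi(y')^-\subseteq\Phi(y)\qquad\text{for every edge }(y,y').\]
Equivalently, they record the runs of the automaton along walks from $x$. Homomorphisms of pointed digraphs preserve facts.

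The \emph{tail} is the directed path $r_2\to r_1\to r_0$, pointed at $r_0$. All its facts have the empty word, and $\Phi(r_2)=\{(\shub,\varepsilon)\}$. We write $Y_\circ$ for its set $\Phi(r_0)$.

\begin{definition}
A set $Y$ of facts is \emph{consistent} if it satisfies the following.
\begin{itemize}
\item[(C1)] All its words have length at most $s+1$, and the words of its early facts have equal length.
\item[(C2)] Two early facts of $Y$ whose words begin with the same letter have the same word, and likewise for two late facts.
\item[(C3)] For no word $t$ does $Y$ contain both $(\sfin,0t)$ and $(\sfin,1t)$.
\end{itemize}
\end{definition}

Let $\bD$ be the digraph on the consistent sets in which $(Y,Y')$ is an edge iff $Y^+\subseteq Y'$ and $(Y')^-\subseteq Y$. Let $\bT$ be the digraph on $\{0,1,2\}$ with edges $(2,2)$, $(2,1)$ and $(1,0)$. A vertex $z$ of a digraph $\bG$ is \emph{neutral} if $(\bT,0)\to(\bG,z)$, that is, if some directed walk of length two leads from a looped vertex to $z$. The other vertices of that walk are then neutral too.

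\begin{definition}
The digraph $\bC$ is induced in $\bT\times\bD$ by the neutral vertices together with the vertex $c=(0,Y_\circ)$.
\end{definition}

Every vertex of $\bC$ other than $c$ is neutral in $\bC$, and $(2,\emptyset)$ has a loop. The first projection gives $(\bC,c)\to(\bT,0)$. Consequently
\begin{equation}\label{eq:neutral}
(\bC,c)\to(\bG,z)\quad\text{for every neutral vertex $z$ of every digraph $\bG$.}
\end{equation}

\begin{lemma}[\textbf{majority}]\label{lem:maj}
The digraph $\bC$ has a majority polymorphism.
\end{lemma}
\begin{proof}
On $\bT$ use the median. It is a polymorphism because the edges are the pairs $(\min(j+1,2),j)$. On $\bD$, send three sets to the set of facts that lie in at least two of them. Any two such facts occur together in one of the three sets, so the result is consistent. Edges are preserved, since an edge is defined by implications between single facts.

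It remains to show that $C$ is closed under the resulting symmetric operation on $\bT\times\bD$. This is clear if all three arguments are neutral, or if two of them equal $c$. So let the arguments be $c$ and two neutral vertices, reached from looped vertices $(2,L_1)$ and $(2,L_2)$. The tail gives a directed walk of length two in $\bT\times\bD$ from $(2,\{(\shub,\varepsilon)\})$ to $c$. Neither $L_i$ contains $(\shub,\varepsilon)$: being closed under all transitions, it would also contain $(\shub,0)$, against (C1). The majority of the three walks therefore starts at $(2,L_1\cap L_2)$, which has a loop.
\end{proof}

A \emph{source} is a vertex with no in-neighbour.

\begin{lemma}[\textbf{maps to $\bC$}]\label{lem:toC}
Let $(\bX,x)$ be a possibly infinite pointed digraph without sources. Suppose that $(\bX,x)\to(\bT,0)$, that every $\Phi(y)$ is consistent, and that $\Phi(x)=Y_\circ$. Then $(\bX,x)\to(\bC,c)$.
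\end{lemma}
\begin{proof}
The map to $\bT$ and the map $\Phi$ together give $(\bX,x)\to(\bT\times\bD,c)$. All vertices of $\bT$ are neutral. So it suffices to show that $Y=\Phi(y)$ is neutral in $\bD$ when $y\neq x$. Put
\[W=\{u:(\sback,u)\in Y^-\},\qquad Y_2=\{\sback,\sside\}\times W,\qquad Y_1=Y^-\cup Y_2.\]
Let $y'$ be an in-neighbour of $y$. Then $Y^-\subseteq\Phi(y')$ is consistent. The set $Y_1$ adds only facts with state $\sside$, whose words already belong to late facts of $Y^-$. So $Y_1$ and its subset $Y_2$ are consistent.

No transition of sign $+$ leaves $\sside$, so $Y_1^+=(Y^-)^+\subseteq\Phi(y')^+\subseteq Y$. Hence $(Y_1,Y)$ is an edge. The only states that are both entered and left by transitions of sign $-$ are $\smid$ and $\sback$. The state $\smid$ does not occur in $Y^-$, because $\sstart$ occurs only at $x$. Hence $Y_1^-\subseteq Y_2$. Also $Y_2^+\subseteq Y_2\subseteq Y_1$. So $(Y_2,Y_2)$ and $(Y_2,Y_1)$ are edges, and $Y$ is neutral.
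\end{proof}

The lemma applies to the infinite directed path that ends at $x$. So $c$ has an in-neighbour in $\bC$, and $\bC$ has no sources.

\subsection{A small equivalent digraph}

We now forget almost all of each word. For $u=u_0u_1\cdots$, let $u[i]$ be $u_i$ if $i<|u|$, and a blank $\square$ otherwise. Put $\rho_0(q,u)=(q,u[0])$ and, for $1\leq i\leq s$,
\[
\rho_i(q,u)=\begin{cases}
(q,\,u[0],\,u[i],\,|u|-i)&\text{if $q$ is early,}\\
(q,\,u[0],\,u[i])&\text{otherwise.}
\end{cases}
\]
We call $|u|-i$ the \emph{counter}. These tuples can be updated without knowing $i$. When a letter is output, it fills the second entry if that entry is blank, it fills the third entry if the counter is zero, and the counter increases by one. Thus:
\begin{itemize}
\item[$(*)$] Let $i,j\geq1$ or $i=j=0$. If $\rho_i(\gamma)=\rho_j(\chi)$, and one transition takes the facts $\gamma$ and $\chi$ to $\gamma'$ and $\chi'$, then $\rho_i(\gamma')=\rho_j(\chi')$.
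\end{itemize}

Suppose that a consistent set $Y$ has late facts with words $0t$ and $1t'$, where $|t|=|t'|$ and $t\neq t'$. Then let $\iota(Y)$ be the least $i\geq1$ with $(0t)[i]\neq(1t')[i]$. It is well defined by (C2), and at most $s$ by (C1). For all other consistent sets put $\iota(Y)=0$. For $(\theta,Y)\in C$ define
\[h_i(\theta,Y)=(\theta,\rho_i(Y)),\qquad g(\theta,Y)=(\theta,\rho_{\iota(Y)}(Y)).\]
The second component of such a pair is its \emph{label}.

\begin{definition}
The digraph $\bA'$ has the vertices $h_i(z)$ and the edges $(h_i(z),h_i(z'))$, where $1\leq i\leq s$, $z\in C$, and $(z,z')$ is an edge of $\bC$. Equal pairs that arise from different $i$ are the same vertex. The digraph $\bA''$ has the vertices $g(z)$ and the edges $(g(z),g(z'))$. Finally, $\bA_s=\bA'+\bA''$.
\end{definition}

By (C1), all counters in one label are equal, and they lie between $-s$ and $s$. A label is thus determined by one counter and a bounded amount of further information. Hence $|A_s|\leq\kappa s$ for an absolute constant $\kappa$. Like $\bC$, the digraph $\bA_s$ has no sources. The next two lemmas show that its two parts together enforce consistency.

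\begin{lemma}[\textbf{role of $\bA'$}]\label{lem:first}
Suppose that $(\bX,x)\to(\bA',h_i(c))$ for all $1\leq i\leq s$. Then every $\Phi(y)$ satisfies (C1) and (C2), and $\Phi(x)\subseteq Y_\circ$.
\end{lemma}
\begin{proof}
Let $f_i$ be the $i$th homomorphism. We claim that $\rho_i(\Phi(y))$ is contained in the label of $f_i(y)$, by induction along runs. The initial fact lies in $Y_\circ$. Suppose that a transition takes $\gamma$ at $y$ to $\gamma'$ at $y'$. The step from $f_i(y)$ to $f_i(y')$ is the image, under some $h_j$, of a step of the same sign from $(\theta,Y)$ to $(\theta',Y')$ in $\bC$. By induction $\rho_i(\gamma)=\rho_j(\chi)$ for some $\chi\in Y$. The transition takes $\chi$ to a fact $\chi'\in Y'$, and $\rho_i(\gamma')=\rho_j(\chi')$ by $(*)$. This proves the claim.

Take $i=1$. The counters in a label are equal and at most $s$. So the early words at $y$ have equal length, at most $s+1$. Each late word is the word of a fact with state $\sfin$ at some vertex, so it obeys the same bound. This is (C1).

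Two different words of length at most $s+1$ with the same first letter differ in $u[i]$ for some $1\leq i\leq s$. A violation of (C2) would therefore give, in the label of $f_i(y)$, two early or two late tuples that agree in the second entry and differ in the third. No label of a consistent set has such tuples.

Finally, $\rho_1(\Phi(x))\subseteq\rho_1(Y_\circ)$. All words in $Y_\circ$ are empty, and $\rho_1$ records both the state and whether the word is empty. So $\Phi(x)\subseteq Y_\circ$.
\end{proof}

\begin{lemma}[\textbf{role of $\bA''$}]\label{lem:second}
If $(\bX,x)\to(\bA'',g(c))$, then every $\Phi(y)$ satisfies (C3).
\end{lemma}
\begin{proof}
Homomorphisms preserve facts, so we may take $(\bX,x)=(\bA'',g(c))$. For a vertex $v=g(\theta,Y)$, call $\rho_0(Y)$ its \emph{shape}, and call $v$ \emph{marked} if $\iota(Y)\geq1$. Both can be read from the label, so they do not depend on the choice of $Y$. As in the previous proof, $(*)$ gives the following. If a run of the automaton follows a walk in $\bA''$, and $\rho_0$ of its fact lies in the shape of the first vertex, then the same holds at every later vertex.

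Suppose that $(\sfin,0t)$ and $(\sfin,1t)$ are both facts at $v=g(\theta,Y)$. The shape of $v$ then contains $(\sfin,0)$ and $(\sfin,1)$. So $Y$ contains facts $(\sfin,0w)$ and $(\sfin,1w')$, with $|w|=|w'|$ by (C1) and $w\neq w'$ by (C3). Hence $v$ is marked, and its label contains tuples
\begin{equation}\label{eq:two}
(\sfin,0,b_0,e)\quad\text{and}\quad(\sfin,1,b_1,e)\qquad\text{with }b_0\neq b_1.
\end{equation}
By (C2), no other tuple of the label has the same first two entries as one of these.

Fix $\sigma\in\{0,1\}$. Take a walk $v_0=g(c),v_1,\dots,v_\ell=v$ and a run along it, with facts $\gamma_0,\dots,\gamma_\ell$, from $(\sstart,\varepsilon)$ to $(\sfin,\sigma t)$. Then $\gamma_2=(\shub,\varepsilon)$, and from $v_2$ onwards the walk spells a sequence of blocks. For $2\leq j<\ell$, choose a step of $\bC$ that $g$ maps to the step from $v_j$ to $v_{j+1}$, with the same sign. Let $Y_j$ and $Y_j'$ be the sets of facts at its beginning and its end. Note that $Y_j'$ need not equal $Y_{j+1}$.

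We first show that $\iota(Y_j)=\iota(Y'_j)\geq1$. Read backwards from $v_\ell$ to $v_2$, the walk spells a word that begins with $-$ and has no two consecutive signs $+$. The automaton can follow this word from $\sfin$ through late states. Let $q_j$ be its state at $v_j$. The shape of $v_j$ then contains $(q_j,0)$ and $(q_j,1)$. So $Y_j'$ has two facts with state $q_{j+1}$, whose words begin with $0$ and with $1$. The transition from $q_{j+1}$ to $q_j$ carries both words unchanged into $Y_j$. By (C2), the two sets have the same non-empty late words, and so $\iota(Y_j)=\iota(Y_j')$. Since $v_\ell$ is marked, descending induction shows that all of $v_2,\dots,v_\ell$ are marked.

Now put $i_\sigma=\iota(Y_2)$. We show that $\rho_{i_\sigma}(\gamma_j)$ lies in the label of $v_j$ for all $j\geq2$. This holds for $j=2$, since the shape of $v_2$ contains $(\shub,\square)$ and so $\gamma_2\in Y_2$. If it holds for $j$, then $\rho_{i_\sigma}(\gamma_j)=\rho_{\iota(Y_j)}(\chi)$ for some $\chi\in Y_j$. The next transition takes $\chi$ into $Y'_j$. By $(*)$ and $\iota(Y_j)=\iota(Y'_j)$, it holds for $j+1$.

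At $j=\ell$ we obtain $\rho_{i_\sigma}(\sfin,\sigma t)=(\sfin,\sigma,b_\sigma,e)$. The counter gives $i_\sigma=|t|+1-e$, so $i_0$ and $i_1$ have a common value $i\geq1$. Then $b_0=(0t)[i]=(1t)[i]=b_1$, which contradicts~\eqref{eq:two}.
\end{proof}

Let $\bB_s$ be the disjoint union of $\bC$ and the complete reflexive digraph on the set $A_s$. It contains $\bA_s$ as a substructure, and by Lemma~\ref{lem:maj} it has a majority polymorphism.

\begin{proposition}\label{prop:equiv}
A pH-sentence $\forall x\exists\mathbf y\,\varphi(x,\mathbf y)$, with $\varphi$ quantifier-free, holds in $\bA_s$ iff $\bC\models\exists\mathbf y\,\varphi(c,\mathbf y)$. The digraphs $\bA_s$ and $\bB_s$ are equivalent.
\end{proposition}
\begin{proof}
We have $(\bC,c)\to(\bA_s,a)$ for every vertex $a$. If $a$ is $h_i(c)$ or $g(c)$, use $h_i$ or $g$. Any other $a$ is the image of a neutral vertex, so it is neutral and~\eqref{eq:neutral} applies. This proves the backward implication.

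If the sentence holds in $\bA_s$, it holds in $\bF_1(\bA_s)$. So it is enough to show that $(\bF_1(\bA_s),\pi_1)\to(\bC,c)$, for which we use Lemma~\ref{lem:toC}. This pointed digraph has no sources and maps to $(\bA_s,a)$ for every $a$. Its components away from $\pi_1$ can be sent to a loop, and both $\bA'$ and $\bA''$ have loops. So it maps to each $(\bA',h_i(c))$ and to $(\bA'',g(c))$, and hence to $(\bT,0)$. By Lemmas~\ref{lem:first} and~\ref{lem:second}, its sets of facts are consistent and $\Phi(\pi_1)\subseteq Y_\circ$. The tail maps into it, so $\Phi(\pi_1)=Y_\circ$, as required.

The same criterion holds for $\bB_s$. Indeed, $(\bC,c)\to(\bB_s,z)$ for all $z$, since each $z\neq c$ is neutral, and $(\bB_s,c)\to(\bC,c)$ by sending the complete part to a loop. Both digraphs are disconnected, so Lemma~\ref{lem:equiv}(ii) applies.
\end{proof}

\subsection{The lower bound}

For $u=u_0\cdots u_s$, let $\alpha_u(x,z)$ be the primitive positive formula which says that some walk from $x$ to $z$ spells ${-}{-}\,\zeta_{u_0}\cdots\zeta_{u_s}\zeta_2$. For $t,t'\in\{0,1\}^s$ put
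\[\varphi_{t,t'}:=\forall x\exists z\,\bigl(\alpha_{0t}(x,z)\wedge\alpha_{1t'}(x,z)\bigr).\]

\begin{lemma}[\textbf{inequality}]\label{lem:neq}
We have $\bA_s\models\varphi_{t,t'}$ iff $t\neq t'$.
\end{lemma}
\begin{proof}
For $t=t'$, a witness $z$ for $x=g(c)$ would carry the facts $(\sfin,0t)$ and $(\sfin,1t)$, against Lemma~\ref{lem:second}.

Let $t\neq t'$. Start from the tail. Add two internally disjoint oriented paths from $r_2$ to a new vertex $z$, which spell $\zeta_{u_0}\cdots\zeta_{u_s}\zeta_2$ for $u=0t$ and for $u=1t'$. To each source attach a new infinite directed path that ends there. Call the result $\bX$. By Proposition~\ref{prop:equiv} it suffices to show that $(\bX,r_0)\to(\bC,c)$, and we check the hypotheses of Lemma~\ref{lem:toC}. There are no sources. A map to $\bT$ sends $r_0$ to $0$, $r_1$ to $1$, and everything else to $2$.

Give the vertices heights that increase by one along each edge, with $r_2$ at height $0$. Call the endpoints of the blocks on the two paths \emph{joints}. Every run first reaches $\shub$ at the joint $r_2$. Suppose that a run starts to read a block at a joint of height $5j$. Until its last step it stays at heights $5j+1,\dots,5j+4$. It cannot enter an attached infinite path, as that would take two consecutive steps of sign $-$. So it remains in one copy of a block that begins at this joint, or else in $\{r_1,r_0\}$, where it cannot finish. To finish, it must cross the backward edge of that copy downwards. The three blocks descend at different heights, so the block it reads is the block of that copy, and it arrives at the next joint.

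It follows that all early facts at a vertex other than $z$ have the same word, which is a prefix of $0t$ or of $1t'$. The state $\sfin$ occurs only at $z$, whose early facts are $(\sfin,0t)$ and $(\sfin,1t')$. Every late fact has the word $0t$ or $1t'$. So all sets of facts are consistent.

A late fact at $r_0$ can come only from the state $\sback$ at $r_1$, and that can come only from a late fact at $r_0$. So there is none. The early runs that reach $r_0$ stay in the tail, whence $\Phi(r_0)=Y_\circ$.
\end{proof}

The count in part (ii) below is the fooling-set argument for equality from communication complexity~\cite{KN}. For part (iii) we use a theorem of Alon, Hanneke, Holzman and Moran~\cite[Theorem 12]{AHHM}. A family of partial functions from a set of size $M\geq2$ to $\{0,1\}$ \emph{shatters} a subset $Z$ if every total function $Z\to\{0,1\}$ is the restriction of a member. Their theorem says that, if no shattered set has more than $D\geq1$ elements, then some set of $M^{O(D\log M)}$ total functions contains an extension of every member.

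\begin{theorem}[\textbf{lower bound}]\label{thm:main}
There is a constant $\kappa$ such that, for every $s\geq2$, the disconnected digraph $\bA_s$ has at most $\kappa s$ vertices and the following hold.
\begin{enumerate}[(i)]
\item $\bA_s$ is a substructure of an equivalent digraph $\bB_s$ that has a majority polymorphism.
\item Every majority template equivalent to $\bA_s$ has at least $2^{s/3}$ elements.
\item For each fixed $k\geq2$, every template equivalent to $\bA_s$ with a $(k+1)$-ary NU polymorphism has $2^{\Omega(\sqrt{s/\log s})}$ elements, where the implied constant depends on $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have already proved the bound on $|A_s|$ and part (i). Let $\bB$ be equivalent to $\bA_s$, with $M$ elements and a $(k+1)$-ary NU polymorphism. Since $\bB\models\forall x\exists y\,E(y,x)$, every vertex $z$ is the end of arbitrarily long directed walks. The word that defines $\alpha_u$ attains its greatest height at its end, so it can be spelt along such a walk, finishing at $z$. Thus the relation defined by $\alpha_u$ has second projection $B$. By Lemma~\ref{lem:helly}(i), the sets
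\[S^\sigma_t(b)=\{z:\bB\models\alpha_{\sigma t}(b,z)\}\qquad(\sigma\in\{0,1\},\ t\in\{0,1\}^s,\ b\in B)\]
are absorbing. By Lemma~\ref{lem:neq}, $S^0_t(b)$ meets $S^1_{t'}(b)$ for all $b$ whenever $t\neq t'$; in particular all these sets are non-empty. By the same lemma, for each $t$ there is an element $b_t$ with $S^0_t(b_t)\cap S^1_t(b_t)=\emptyset$.

(ii) Here $k=2$. For each $t$ choose $y_t\in S^1_t(b_t)$. Consider $S^0_t(b_t)$ together with all the absorbing sets that meet it and contain $y_t$. These sets meet pairwise, so they have a common element $x_t$. Suppose that $t\neq t'$ and
\[(b_t,x_t,y_t)=(b_{t'},x_{t'},y_{t'})=(b,x,y).\]
The set $S^1_{t'}(b)$ contains $y$ and meets $S^0_t(b)$, so it contains $x_t=x$. But $x=x_{t'}$ also lies in $S^0_{t'}(b)$, which contradicts the choice of $b_{t'}$. The $2^s$ triples are therefore distinct, and $M^3\geq2^s$.

(iii) Fix $b$ such that $T=\{t:b_t=b\}$ has at least $2^s/M$ members. For $t\in T$, let $f_t$ be the partial function on $B$ with value $\sigma$ on $S^\sigma_t(b)$. Any two of these disagree at a point where both are defined, so no total function extends two of them.

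Put $J=\lfloor\log_2M\rfloor+1$, and suppose that the $f_t$ shatter a set $Z$ with $|Z|>2^kk\ln(2J)$. Choose $J$ functions $Z\to\{0,1\}$ independently and uniformly at random. The probability that some assignment of values to at most $k$ of them is attained at no point of $Z$ is at most $(2J)^k(1-2^{-k})^{|Z|}<1$. Fix functions for which every such assignment is attained. They are the restrictions of some $f_{t_1},\dots,f_{t_J}$. For each $(\sigma_1,\dots,\sigma_J)\in\{0,1\}^J$, any $k$ or fewer of the sets $S^{\sigma_j}_{t_j}(b)$ meet. By Lemma~\ref{lem:helly}(ii), all $J$ of them have a common element. Different choices give different elements, so $2^J\leq M$, which is false.

So every shattered set has size $O(\log J)$. The quoted theorem gives $2^s/M\leq M^{O(\log J\log M)}$, that is, $s=O(J^2\log J)$. Hence $J=\Omega(\sqrt{s/\log s})$.
\end{proof}

Taking $s=\lfloor n/\kappa\rfloor$ gives the bounds stated in the introduction. A Q-core can therefore fail to reveal a majority polymorphism. It can also lose one that the template already has.

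\begin{corollary}
For every $k\geq2$, there is a digraph with a majority polymorphism that has a Q-core with no $(k+1)$-ary NU polymorphism.
\end{corollary}
\begin{proof}
A Q-core of $\bA_s$ is also a Q-core of $\bB_s$, and it has at most $\kappa s$ vertices. Apply Theorem~\ref{thm:main}(iii) with $s$ large.
\end{proof}

\section{Conclusion}

Q-cores reveal majority polymorphisms on all graphs. On digraphs, no representative of subexponential size does so in general, while the larger representative $\bH_2(\bA)$ does so for every template. Theorem~\ref{thm:graphs} is not a complexity classification, since $\bC_{0111}$ is tractable without being equivalent to a majority template.

Two gaps remain. For majority, the worst-case size lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ for disconnected templates, and between $2^{\Omega(n)}$ and $2^{O(n^2\log n)}$ in general. Also, our lower bounds rest on the Helly property, and they do not cover other kinds of polymorphism. We do not know whether an exponential increase can be necessary when any idempotent Taylor polymorphism is acceptable.

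\end{document}
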